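# Optimal Concentration of Empirical State-Action Frequencies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sharply the empirical state-action frequencies of a Markov decision process concentrate. For a communicating process with $S$ states and diameter $D$, any point of the frequency polytope can be tracked so that a Euclidean error of $\varepsilon$ at time $t$ has probability at most $\exp(C\sqrt S-c\,\varepsilon^2t/D)$, where $C$ and $c$ are absolute constants. The same bound holds under every policy for the distance to the polytope. Both $\sqrt S$ and $1/D$ are optimal, and a refined bound is optimal at all horizons and confidence levels. We also compute, for each weakly communicating process, the exact exponents of both problems as $\varepsilon\downarrow0$. The exponent for leaving the polytope equals the exponent for tracking its hardest point.

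*Key words:* Markov decision processes; state-action frequencies; concentration; large deviations

*MSC subject classification:* Primary: 90C40; secondary: 60F10, 60E15

## 1. Introduction.

We study the empirical frequency vector $\hat q_t$ of a finite Markov decision process (MDP) with known transition law, and its relation to the polytope $Q$ of stationary frequency vectors. Mannor and Tsitsiklis [12, Theorems 4.1 and 5.1] proved two bounds of the form $c_0e^{-c_1\varepsilon^2t}$. The first is a *tracking* bound on $\mathbf P(\|\hat q_t-q\|\ge\varepsilon)$, under a policy designed for a target $q\in Q$. The second is a *converse* bound on $\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)$, under an arbitrary policy. The tracking constants depend on the target through the mixing of a Markov chain, and the converse constants depend on an unspecified polyhedral error bound. That paper asks for an exponent uniform in $q$, and for optimal exponents that match between the two theorems.

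We give sharp forms of both theorems. For a communicating MDP with $S$ states and diameter $D$, put
$$\kappa(t,D)=\min\big\{\sqrt S,\ \max\{1,(t/D)^{1/3}\}\big\}.$$
We show that in both problems the error is at most an absolute constant times
$$\min\Big\{1,\ \sqrt{D\,(\kappa(t,D)+u)/t}\Big\},\tag{1}$$
outside an event of probability $3e^{-u}$. We also show that (1) is the correct worst-case order in both problems, jointly in $S$, $D$, $t$ and $u$. In particular, the typical worst-case error over a long horizon is $S^{1/4}\sqrt{D/t}$. There is no logarithmic factor, and no dependence on the target, on the number of actions, or on a mixing time. The tracking policy does not depend on $t$ or $u$.

We then turn to individual MDPs. To each $q\in Q$ we attach a variance $\sigma^2(q)$, defined through the normal cone of $Q$ at $q$. As $\varepsilon\downarrow0$, the best tracking exponent is exactly $1/(2\sigma^2(q))$, and the best converse exponent is exactly $\min_q1/(2\sigma^2(q))$. Thus the two exponents match, constant included, for every weakly communicating MDP.

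Such bounds matter when frequencies must be realized along a single trajectory, as in exploration and constrained control. Near the boundary of $Q$, the stationary policy that realizes a target may mix arbitrarily slowly. Our results show that feedback removes this obstacle, and they identify the error that remains.

Among earlier works, Altman and Zeitouni [2], Glynn and Ormoneit [7], and Li et al. [11] give deviation estimates mainly for stationary policies. Shimkin [16] treats arbitrary policies for controlled i.i.d. processes. The closest sequel to [12] is Tracol [19], who uses unichain policies to obtain convergence bounds independent of the target. We have not been able to consult the text of that paper, and we claim no priority for uniformity in $q$ as such. Cheung [6] maximizes concave functions of average rewards when the transition law is unknown. For nonsmooth objectives such as $-\|\hat q_t-q\|$, his guarantee is of order $t^{-1/3}$, simultaneously over $t$. To our knowledge, the rate (1), its optimality, and the exact matching exponents are new.

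Several of our tools are borrowed. Smirnov and Vershynin [18] keep the partial sums of a randomly signed sequence stationary by a Metropolis rule. Our tracking policy adapts this idea to Markovian increments, in a way that resembles the guided walk of Gustafson [8]. The converse uses the links between regret, distance to a convex set, and tail bounds (Abernethy et al. [1], Rakhlin and Sridharan [15]). It also uses the slow movement of online gradient descent (Zinkevich [20], Andrew et al. [3]). The appearance of $D$ in place of $D^2$ is akin to the total variance argument of Azar et al. [4]. The policy of §7 is a variant of approachability (Blackwell [5], Shimkin and Shwartz [17]).

Section 2 fixes the model, and §3 introduces the quantities attached to the polytope. We prove the tracking bound in §4, the converse in §5, and their optimality in §6. Section 7 computes the exact exponents, and §8 concludes. Proofs of several lemmas are in the appendix.

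## 2. Problem definition.

An MDP consists of a set $\mathcal S$ of $S$ states, a finite action set $\mathcal A$, and transition probabilities $P(s'\mid s,a)$. We write $Ph(s,a)=\sum_{s'}P(s'\mid s,a)h(s')$. Policies may be randomized and history dependent. They may also keep private random variables, since conditioning on the observed history gives an ordinary policy with the same trajectory law.

Let $\xi_\tau$ be the unit vector of $\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ indexed by $(s_\tau,a_\tau,s_{\tau+1})$. Set $\hat q_t=t^{-1}\sum_{\tau\le t}\xi_\tau$, and let $\hat x_t$ be its marginal on $\mathcal S\times\mathcal A$. We use $\|\cdot\|$ for the Euclidean norm and for the distance from a point to a set. We use $|W|_p$ for the $L^p$ norm of a random variable $W$, or of $\|W\|$ if $W$ is a vector.

The MDP is *weakly communicating* if it has a class $\mathcal C$ of mutually accessible states, closed under all actions, outside of which every state is transient under every policy. It is *communicating* if $\mathcal C=\mathcal S$. For each $s'\in\mathcal C$, some deterministic stationary policy minimizes the expected time to reach $s'$ from all states. To *travel to* $s'$ means to use this policy until $s'$ is reached.

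Throughout, $D\ge1$ bounds these expected times over all initial states and all $s'\in\mathcal C$. For a communicating MDP, this says that the diameter of Jaksch et al. [10] is at most $D$.

We use two probabilistic facts. First, if $a\ge0$ and $\mathbf P(W\ge a+x)\le e^{-x}$ for all $x\ge0$, then comparison with an exponential variable gives
$$|W^+|_p\le a+p,\qquad p\ge1.\tag{2}$$
This applies whenever $\mathbb Ee^W\le e^a$. Second, let $M_n$ be a martingale in a Hilbert space, with $M_0=0$ and increments of norm at most $\sqrt2$. Pinelis [13, Theorem 3.5] and (2) give
$$\mathbf P(\|M_n\|\ge2\sqrt{nu})\le2e^{-u},\qquad |M_n|_p\le2\sqrt{np}\quad(p\ge2).\tag{3}$$

## 3. State-action polytopes, potentials, and variances.

Let $X$ be the set of probability vectors $x$ on $\mathcal S\times\mathcal A$ satisfying
$$\sum_ax(s',a)=\sum_{s,a}x(s,a)P(s'\mid s,a),\qquad\forall s'.$$
Let $(\Lambda x)(s,a,s')=x(s,a)P(s'\mid s,a)$ and $Q=\Lambda X$. The map $\Lambda$ has operator norm at most one.

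For a function $\theta$ on triples, put $\bar\theta(s,a)=\sum_{s'}P(s'\mid s,a)\theta(s,a,s')$ and $g(\theta)=\max_{q\in Q}\langle\theta,q\rangle$. In inner products, a function $r$ on pairs may be regarded as a function on triples, so that $g(r)=\max_{x\in X}\langle r,x\rangle$. We call $h$ a *potential* for $r$ if
$$r(s,a)+Ph(s,a)-h(s)\le g(r),\qquad\forall s,a.$$
A number $H\ge1$ is a *span bound* if every $r$ with values in $[0,1]$ has a potential with values in $[0,H]$. Every $r$ with values in $[-1,1]$ then has a potential with values in $[0,2H]$. The following facts are standard, and are proved in the appendix.

**Lemma 3.1.** *Every finite MDP has a span bound. If the MDP is communicating, $D$ is a span bound. If it is weakly communicating, $D+D_0$ is a span bound, where $D_0$ is the largest expected time to enter $\mathcal C$ over all policies and initial states.*

The rest of this section concerns weakly communicating MDPs and is needed only in §7. Given $\theta$ and $h$, define
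$$d=\theta(s,a,s')+h(s')-\bar\theta(s,a)-Ph(s,a),\qquad V_{\theta,h}(s,a)=\sum_{s'}P(s'\mid s,a)\,d(s,a,s')^2.$$
Let $\mathcal K$ be the compact set of pairs $(\theta,h)$ such that $\|\theta\|\le1$ and $h\in[0,2H]^{\mathcal S}$ is a potential for $\bar\theta$. For such a pair, the gap $G=g(\theta)+h-Ph-\bar\theta$ is nonnegative. It satisfies $\langle G,q\rangle=g(\theta)-\langle\theta,q\rangle$ for $q\in Q$. Along any trajectory,
$$\langle\theta,\hat q_t\rangle-g(\theta)=\langle d,\hat q_t\rangle-\langle G,\hat q_t\rangle+\frac{h(s_1)-h(s_{t+1})}{t}.\tag{4}$$
With $\mathcal N(q)=\{\theta:\langle\theta,q\rangle=g(\theta)\}$ denoting the normal cone, we define
$$\sigma^2(q)=\max\{\langle V_{\theta,h},q\rangle:(\theta,h)\in\mathcal K,\ \theta\in\mathcal N(q)\},\qquad\sigma_*^2=\sup_{q\in Q}\sigma^2(q).$$

Each vertex $v$ of $Q$ is the invariant frequency vector of a recurrent class of a deterministic stationary policy. This follows from Puterman [14, Theorem 8.9.3] and [12, Theorem 3.1]. Outside that class, let the policy travel toward a fixed state of the class. The resulting policy $\pi_v$ has a single recurrent class.

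Under $\pi_v$, the Poisson equation $\bar\theta+Ph-h=\langle\theta,v\rangle$ has a solution $h^v_\theta$ that is linear in $\theta$. The quadratic form $\Gamma_v(\theta)=\langle V_{\theta,h^v_\theta},v\rangle$ is the usual asymptotic variance of the reward $\theta$ under $\pi_v$.

**Lemma 3.2.** *Let $y=\sum_v\omega_vv$ be a convex combination of vertices. If $(\theta,h)\in\mathcal K$ and $\theta\in\mathcal N(y)$, then $\langle V_{\theta,h},y\rangle=\sum_v\omega_v\Gamma_v(\theta)$. Consequently, $\sigma^2$ does not depend on $H$, and $\sigma_*^2$ is attained at a vertex.*

**Proof.** If $\omega_v>0$, then $\theta\in\mathcal N(v)$, so $G$ vanishes on the support of $v$. Hence $h$ solves the Poisson equation on the recurrent class of $\pi_v$, and differs there from $h^v_\theta$ by a constant. This gives the identity, and also $\sigma^2(y)\le\sum_v\omega_v\sigma^2(v)$. □

Thus $\sigma_*^2$ is the largest asymptotic variance that a reward of norm at most one can have on a recurrent class that is optimal for that reward.

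## 4. Tracking feasible points.

We follow the stationary policy associated with the target, and occasionally travel to a fresh random state. The trips are chosen so that a counter of accumulated errors is exactly stationary. This takes the place of a mixing assumption.

**Theorem 4.1.** *Let the MDP be weakly communicating. For every $q\in Q$ there is a policy such that, from every initial state,*
$$\mathbf P\Big(\|\hat q_t-q\|\ge1000\sqrt{D(\kappa(t,D)+u)/t}\Big)\le e^{-u},\qquad\forall t\ge1,\ \forall u\ge0.$$
*In particular, $\mathbf P(\|\hat q_t-q\|\ge\varepsilon)\le\exp(\sqrt S-10^{-6}\varepsilon^2t/D)$ for all $t$ and $\varepsilon$, and $\hat q_t\to q$ almost surely.*

**Proof.** Write $q=\Lambda x$ and $z(s)=\sum_ax(s,a)$. On the support of $z$, put $\pi(a\mid s)=x(s,a)/z(s)$. Then $z$ is invariant under $\pi$, and its support is a subset of $\mathcal C$ that is closed under $\pi$.

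The policy proceeds in rounds, grouped into epochs of $T=1,2,4,\dots$ rounds. Fix an epoch and let $\kappa=\kappa(T,D)$. We partition the support of $z$ into $m\le2\kappa^2$ cells.

- If $\kappa=\sqrt S$, all cells are singletons.
- Otherwise $T\le D\kappa^3$. Each state of mass at least $\kappa^{-2}$ is then a singleton. The remaining states are added to a cell until its mass reaches $\kappa^{-2}$, whereupon a new cell is begun. This gives at most $\kappa^2+1$ cells, and each nonsingleton cell has mass at most $2\kappa^{-2}$.

Let $\chi(s)\in\mathbb Z^m$ be the unit vector of the cell containing $s$. Define a distribution on $\mathbb Z^m$ by
$$\gamma(y)\propto\exp\Big(-\alpha\sum_i|y_i|-\beta\|y\|^2\Big),\qquad\beta=\frac1{DT},\qquad\alpha=m^{1/4}\sqrt\beta.$$

Before the first round, the policy travels to a state drawn from $z$. At the start of each epoch, it draws a new independent counter $Y$ from that epoch's $\gamma$. A round that begins at state $U$ runs as follows.

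1. Draw an independent reference state $R$ from $z$.
2. With probability $\min\{1,\gamma(Y+\chi(U)-\chi(R))/\gamma(Y)\}$, *accept* and set $W=U$. Otherwise, *reject*, set $W=R$, and travel to $W$.
3. Replace $Y$ by $Y+\chi(W)-\chi(R)$.
4. Take one step from $W$ using $\pi$. We call this a *working step*.

**Lemma 4.1.** *At the start and at the end of every round, the counter and the state have joint law $\gamma\otimes z$.*

To see this, suppose that $(Y,U)$ has that law. Fix $(y,s)$ and write $y^r=y+\chi(r)-\chi(s)$. After step 3, the outcome $(Y,W)=(y,s)$ can arise in two ways: by acceptance from $(Y,U,R)=(y^r,s,r)$, or by rejection from $(Y,U,R)=(y,r,s)$. Its probability is therefore
$$z(s)\sum_rz(r)\Big[\min\{\gamma(y^r),\gamma(y)\}+\gamma(y)-\min\{\gamma(y),\gamma(y^r)\}\Big]=z(s)\gamma(y).$$
Step 4 preserves this law because $z$ is invariant. Each epoch begins with a state of law $z$ and an independent counter, so Lemma 4.1 follows by induction.

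The next lemma is proved in the appendix.

**Lemma 4.2.** (a) *If $Y$ has law $\gamma$, then $\mathbb Ee^{\beta\|Y\|^2}\le e^{2\sqrt m}$.*
(b) *The duration $\ell$ of any trip satisfies $\mathbb Ee^{\ell/(2D)}\le2$.*

Fix $p\ge2$ and put $\Delta_T=\sqrt{DT(\kappa(T,D)+p)}$. By (2) and the two lemmas, $|Y|_p\le2\Delta_T$ throughout an epoch of length $T$. The epochs that meet the first $t$ rounds have $T\le t$, and for these epochs $\sum_T\Delta_T\le3.5\Delta_t$. We will show that
$$|t(\hat q_t-q)|_p\le200\Delta_t.\tag{5}$$
This is trivial if $Dp>t$, so assume $Dp\le t$.

*Working steps.* Consider the first $n\le T$ rounds of an epoch. Let $\zeta=\sum_{k\le n}(e_{W_k}-z)$, where $e_s$ is the unit vector of state $s$. Let $b\in\mathbb R^m$ be the vector of cell sums of $\zeta$. Step 3 gives
$$b=Y_n-Y_0+\sum_{k\le n}\big(\chi(R_k)-\mathbb E\chi(R_k)\big),$$
so $|b|_p\le6\Delta_T$ by (3).

On a nonsingleton cell $i$ of mass $z_i$, the $\ell_1$ norm of $\zeta$ is at most the number of visits plus $nz_i$, and hence at most $|b_i|+2nz_i$. If such cells exist, then $\sum z_i^2\le2\kappa^{-2}$ over them, and $T/\kappa\le\Delta_T$. In all cases, $\|\zeta\|\le\|b\|+3\Delta_T$, so $|\zeta|_p\le9\Delta_T$.

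Define $(B\zeta)(s,a,s')=\zeta(s)\pi(a\mid s)P(s'\mid s,a)$. Then $\|B\|\le1$ and $Bz=q$. Let $N_t$ count the triples in the first $t$ working steps. With rounds now numbered from the beginning, $N_t-\sum_{k\le t}Be_{W_k}$ is a martingale to which (3) applies. Summing over epochs,
$$|N_t-tq|_p\le2\Delta_t+9(3.5\Delta_t)\le34\Delta_t.$$

*Trips.* Since $\beta\le\alpha$, a proposal changes $\log\gamma$ by at most
$$2\alpha+\beta(2\sqrt2\|Y\|+2)\le4\alpha+3\beta\|Y\|=:\rho.$$
Thus, given the past, round $k$ rejects with probability at most $\rho_k$, the value of $\rho$ at its start. Within one epoch,
$$D\sum_k|\rho_k|_p\le4m^{1/4}\sqrt{DT}+6\Delta_T\le11\Delta_T.$$
By Lemma 4.2(b), the travel time $\ell_k$ of round $k$ satisfies $\mathbb E[e^{\ell_k/(2D)}\mid\text{past}]\le1+\rho_k\le e^{\rho_k}$. Let $L$ be the total travel time through round $t$, including the initial trip. Then
$$\mathbb E\exp\Big(\frac L{2D}-\sum_{k\le t}\rho_k\Big)\le2.$$
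By (2), $|L|_p\le22(3.5\Delta_t)+2D(p+\log2)\le80\Delta_t$.

The first $t$ actual steps are obtained from the first $t$ working steps by replacing at most $L$ of them with travel steps. Hence $\|t\hat q_t-N_t\|\le2L$, which proves (5).

Finally, take $p=u+2$ and apply Markov's inequality. Since $\kappa+p\le3(\kappa+u)$ and $200\sqrt3\,e<1000$, the tail bound follows. The Borel–Cantelli lemma gives almost sure convergence. □

## 5. A bound on the distance from the polytope under general policies.

The converse requires no communication assumption. For a communicating MDP it applies with $H=D$, by Lemma 3.1.

**Theorem 5.1.** *Let $H$ be a span bound. Under every policy and from every initial state,*
$$\mathbf P\Big(\|\hat q_t-Q\|\ge5\sqrt{H\kappa(t,H)/t}+6\sqrt{Hu/t}\Big)\le3e^{-u},\qquad\forall t\ge1,\ \forall u\ge0.$$
*In particular, $\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)\le3\exp\big(\sqrt S-\varepsilon^2t/(61H)\big)$ for all $t$ and $\varepsilon$.*

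**Proof.** We learn a separating direction along the trajectory, together with a slowly changing potential for it. Let $\mathcal D$ be the compact convex set of triples $(r,\nu,h)$ such that
$$r\in\mathbb R^{\mathcal S\times\mathcal A},\quad\|r\|\le1,\quad|\nu|\le1,\quad h\in[0,2H]^{\mathcal S},\quad r+Ph-h\le\nu.$$

**Lemma 5.1.** *Fix $t$. There are points $(r_\tau,\nu_\tau,h_\tau)\in\mathcal D$, equal to zero for $\tau=1$ and determined by the history before time $\tau$, such that on every trajectory*
$$t\|\hat x_t-X\|\le\sum_{\tau=1}^tw_\tau-\sum_{\tau=2}^t\|h_\tau-h_{\tau-1}\|_\infty+5\sqrt{Ht\kappa(t,H)},\tag{6}$$
*where $w_\tau=r_\tau(s_\tau,a_\tau)-\nu_\tau$.*

The proof is in the appendix. Let $\Sigma$ be the difference of the two sums in (6). Fix $\lambda>0$ and put $F_\tau=1+\lambda h_\tau\ge1$. We have $|w_\tau|\le2$ and $0\le1-1/F_\tau\le2\lambda H$. Conditionally on the history through $a_\tau$, the constraint defining $\mathcal D$ gives
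$$\mathbb EF_\tau(s_{\tau+1})\le F_\tau(s_\tau)-\lambda w_\tau\le F_\tau(s_\tau)e^{-\lambda w_\tau/F_\tau(s_\tau)}\le F_\tau(s_\tau)e^{-\lambda w_\tau+4\lambda^2H}.$$
Also, $F_\tau\le F_{\tau-1}\exp(\lambda\|h_\tau-h_{\tau-1}\|_\infty)$. It follows that
$$F_n(s_{n+1})\exp\Big(\lambda\sum_{\tau=1}^nw_\tau-\lambda\sum_{\tau=2}^n\|h_\tau-h_{\tau-1}\|_\infty-4\lambda^2Hn\Big)$$
is a supermartingale with mean at most one. Hence $\mathbb Ee^{\lambda\Sigma}\le e^{4\lambda^2Ht}$ for every $\lambda>0$, and $\mathbf P(\Sigma\ge4\sqrt{Htu})\le e^{-u}$.

Finally, $\|\hat q_t-Q\|\le\|\hat q_t-\Lambda\hat x_t\|+\|\hat x_t-X\|$, and (3) applies to the martingale $t(\hat q_t-\Lambda\hat x_t)$. This proves the first assertion. The second follows from $5\sqrt\kappa+6\sqrt u\le\sqrt{61(\kappa+u)}$. □

## 6. Optimality of the bounds.

We now show that (1) cannot be improved by more than a constant factor in either problem.

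**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $S\ge2$, $D\ge3$, $t\ge1$, $u\ge0$, and*
$$\varepsilon=c\min\Big\{1,\sqrt{D(\kappa(t,D)+u)/t}\Big\}.$$
*There are a communicating MDP with at most $S$ states and diameter at most $D$, an initial state, and a point $q\in Q$, such that:*

(a) *under every policy, $\mathbf P(\|\hat q_t-q\|\ge\varepsilon)\ge ce^{-u}$;*

(b) *under some policy, $\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)\ge ce^{-u}$.*

**Proof.** Write $\kappa=\kappa(t,D)$.

*Case 1: $\kappa\le\max\{u,2000\}$.* Take two states and one action, which switches the state with probability $1/D$. Start at state 1. Here $Q$ is a single point $q$, so (a) and (b) coincide. If $f$ is the fraction of time spent at state 1, then $\|\hat q_t-q\|\ge|f-1/2|$. Put $u'=u+2000$, so that $\kappa+u\le2u'$.

If $u'\ge2t/D$, then $\mathbf P(f=1)\ge(1-1/D)^t\ge e^{-u'}$, which suffices.

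Otherwise, set $\delta=\sqrt{u'D/(8t)}\le1/2$. Let $\mathbf P'$ be the law of the chain that leaves state 1 with probability $(1-\delta)/D$ and state 2 with probability $(1+\delta)/D$. Its second eigenvalue is $1-2/D$, so $\mathbb E'f\ge(1+\delta)/2$ and $\operatorname{Var}'f\le D/(4t)$. By Chebyshev's inequality, the event $E=\{f\ge1/2+\delta/4\}$ has $\mathbf P'(E)\ge1-32/u'\ge1/2$.

The relative entropy over $t$ steps is at most $t\delta^2/(D-1)\le u'/4$. The data processing inequality gives
$$\mathrm{KL}(\mathbf P'\|\mathbf P)\ge\mathbf P'(E)\log\frac1{\mathbf P(E)}-\log2.\tag{7}$$
Hence $\mathbf P(E)\ge e^{-u'/2}/4$, which settles this case.

*Case 2: $\kappa>\max\{u,2000\}$.* Let $N$ be the largest even integer not exceeding $\kappa^2/10^4$, and put
$$D'=D-2,\qquad L=D'\sqrt N,\qquad\mu=\frac t{NL}.$$
Then $N\ge400$ and $N+2\le S$. Also $\mu\ge10^6$, because $\kappa^3\le t/D$.

The MDP has a ring of states $1,\dots,N$, a waiting state $w$, and a gate $w'$. The actions are $0,\dots,N$.

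- At ring state $i$, action 0 moves to $i+1$ (modulo $N$) with probability $1/L$, and otherwise stays. All other actions lead to $w$.
- At $w$, action 0 moves to $w'$ with probability $1/D'$, and otherwise stays. All other actions stay at $w$.
- At $w'$, action $i\ge1$ leads to $i$, and action 0 leads to $w$.

The diameter is at most $D$. Start at state 1, and let $q=\Lambda x$, where $x(i,0)=1/N$ on the ring.

Every pair has at most two successors, so distances between frequency vectors on triples are at least $1/\sqrt2$ times those between their marginals. Moreover, $D'N\sqrt\mu=(D't\sqrt N)^{1/2}$ is at least an absolute constant times $\sqrt{Dt(\kappa+u)}$. It therefore suffices to show that $t\|\hat x_t-x\|$ in (a), and $t\|\hat x_t-X\|$ in (b), are at least $D'N\sqrt\mu/96$ with probability at least $1/2$. We use the following lemma, proved in the appendix.

**Lemma 6.1.** *Let $N\ge128$ be even, and let $\eta_1,\dots,\eta_{N/2}$ be i.i.d., with $\mathbb E\eta_j^2=v$ and $\mathbb E\eta_j^4\le4v^2$. Then $\sum_j|\eta_j|\ge N\sqrt v/8$ with probability at least $3/4$.*

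(a) Generate the outcomes of action 0 in advance, using an independent Bernoulli sequence for each ring state and for $w$. Let $F_i(k)$ be the number of moves in the first $k$ uses of that action at state $i$. Let $n_i=t\hat x_t(i,0)$ and $J_i=F_i(n_i)$.

Let $I_i$ count the transitions from $w'$ to $i$, and let $O_i$ count those from $i$ to $w$. Entries and exits balance except at the two ends of the trajectory, so $\sum_{i=1}^N|J_{i-1}+I_i-J_i-O_i|\le2$. Also $\sum I_i\le J_w$ and $\sum O_i\le J_w+1$. Therefore
$$\sum_{i=1}^N|J_i-J_{i-1}|\le2J_w+3.\tag{8}$$

Put $m=\lfloor t/N\rfloor$ and
$$R_i=\sup_k\Big(|F_i(k)-F_i(m)|-\frac{2|k-m|}L\Big),\qquad R_w=\sup_k\Big(F_w(k)-\frac{2k}{D'}\Big).$$
A Bernoulli variable $b$ with mean $p$ satisfies $\mathbb Ee^{b-2p}\le1$. The maximal inequality for nonnegative supermartingales therefore gives $\mathbb ER_w\le1$. Applied forward and backward from $m$, it gives $\mathbb ER_i\le2$.

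Let $\Xi=t\|\hat x_t-x\|$. Then $n_w\le\Xi$ and $\sum_{i=1}^N|n_i-m|\le\sqrt N\,\Xi+N$. By (8),
$$\sum_{j=1}^{N/2}|F_{2j}(m)-F_{2j-1}(m)|\le\frac{6\Xi}{D'}+R,\qquad R=2R_w+3+\frac{2N}L+\sum_{i=1}^NR_i.$$
Since $\mathbb ER\le4N$, we have $R\le16N\le N\sqrt\mu/16$ with probability at least $3/4$.

The differences on the left have variance $v=2(m/L)(1-1/L)\ge\mu$ and fourth moment at most $3v^2+v$. By Lemma 6.1, the left side is at least $N\sqrt\mu/8$ with probability at least $3/4$. When both events hold, $\Xi\ge D'N\sqrt\mu/96$, whatever the policy.

(b) Use action 0 for $k=\lfloor\mu/4\rfloor$ complete laps of the ring, and action 1 thereafter. Let $n_i$ now be the total number of uses of action 0 at ring state $i$. The $n_i$ are independent, and each is a sum of $k$ geometric variables of mean $L$. With probability at least $3/4$ their sum is at most $t$, and then $t\hat x_t(i,0)=n_i$. In any case, $\hat x_t(w,0)=0$.

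For any $x'\in X$, the total flow into the ring equals the total flow out, and is at most $x'(w,0)/D'$. The balance equations on the ring then give
$$\sum_{i=1}^N|x'(i,0)-x'(i-1,0)|\le\frac{2L}{D'}x'(w,0)\le2\sqrt N\,\|\hat x_t-x'\|.$$
On the event above, it follows that $\sum_j|n_{2j}-n_{2j-1}|\le3\sqrt N\,t\|\hat x_t-X\|$.

Each geometric variable has variance $v_0=L(L-1)$ and fourth cumulant $v_0+6v_0^2\le7v_0^2$. The differences $n_{2j}-n_{2j-1}$ thus have variance $v=2kv_0\ge\mu L^2/4$ and fourth moment at most $(3+3.5/k)v^2\le4v^2$. By Lemma 6.1, $t\|\hat x_t-X\|\ge D'N\sqrt\mu/48$ with probability at least $1/2$. □

This determines the whole tradeoff between the two constants in the bounds of [12].

**Corollary 6.1.** *Let $S\ge2$, $D\ge3$ and $c_0\ge e$. In either problem, consider the largest $c_1$ for which the bound $c_0e^{-c_1\varepsilon^2t}$ is valid for all communicating MDPs with at most $S$ states and diameter at most $D$. Up to absolute constant factors, it equals*
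$$\frac1D\min\Big\{1,\frac{\log c_0}{\sqrt S}\Big\}.$$

**Proof.** Put $a=\log c_0$. Theorems 4.1 and 5.1 bound both probabilities by $\exp(3\sqrt S-10^{-6}\varepsilon^2t/D)$. A bound on a probability remains valid when raised to the power $\min\{1,a/(3\sqrt S)\}$, which gives one direction. For the other, Theorem 6.1 with $u=a$ and large $t$ gives $c_1c^2D(\sqrt S+a)\le2a+\log(1/c)$. □

## 7. Exact and matching exponents.

We now fix the MDP. Say that a family of probabilities $p_t(\varepsilon)$ *has exponent* $c_1\in(0,\infty]$ if the lower and upper limits of
$$-\frac{\log p_t(\varepsilon)}{\varepsilon^2t}$$
as $t\to\infty$ both tend to $c_1$ as $\varepsilon\downarrow0$. We use the convention $1/0=\infty$.

**Theorem 7.1.** *Let the MDP be weakly communicating, and fix an initial state.*

(a) *For every $q\in Q$, the family $\inf_\pi\mathbf P^\pi(\|\hat q_t-q\|\ge\varepsilon)$ has exponent $1/(2\sigma^2(q))$. One policy, independent of $t$ and $\varepsilon$, attains this exponent.*

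(b) *The family $\sup_\pi\mathbf P^\pi(\|\hat q_t-Q\|\ge\varepsilon)$ has exponent $1/(2\sigma_*^2)$, which is the minimum over $q$ of the exponents in* (a).

**Proof.** Constants denoted by $C$ may depend on the MDP, on $q$, and on a number $b$ fixed in each part of the proof. They do not depend on $t$, $\varepsilon$, $\lambda$, or the policy. We use three lemmas, proved in the appendix.

**Lemma 7.1.** *Let a function $\varphi$ on triples, functions $h,f$ on states, and numbers $b,B\ge0$ all be bounded in absolute value by $K\ge1$. Put $G=h-Ph-\bar\varphi$. Suppose that, on every pair used by a policy,*
$$G\ge0,\qquad V_{\varphi,h}-BG+Pf-f\le b.$$
*Then, for $0\le\lambda\le1/K$, all $n\ge0$, and a constant $C$ depending only on $K$,*
$$\log\mathbb E\exp\Big(\lambda\sum_{\tau\le n}\langle\varphi,\xi_\tau\rangle\Big)\le C+n\big(b\lambda^2/2+C\lambda^3\big).$$

**Lemma 7.2.** *Fix $q\in Q$. For $\|\theta\|\le1$, let $y$ be the projection of $q+\theta$ on $Q$, written as a convex combination $\sum_v\omega_vv$ of vertices. Then, with $C$ independent of $\theta$,*
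$$\langle\theta,y-q\rangle\ge\|y-q\|^2,\qquad\sum_v\omega_v\Gamma_v(\theta)\le\sigma^2(q)+C\|y-q\|.$$

**Lemma 7.3.** *Let $d$ be a function on triples with $\bar d=0$, let $V=\overline{d^2}$, and let $b>0$. There is a constant $C$ such that, for all sufficiently small $\varepsilon>0$,*
$$\liminf_{t\to\infty}\frac1t\log\inf_\pi\mathbf P^\pi\big(\langle d,\hat q_t\rangle\ge\varepsilon\ \text{ or }\ \langle V,\hat q_t\rangle<b\big)\ge-\frac{\varepsilon^2}{2b}-C\varepsilon^3.$$

First apply Lemma 7.1 to $\pi_v$, with $\varphi=\langle\theta,v\rangle-\theta$, $h=-h^v_\theta$, $B=0$, $b=\Gamma_v(\theta)$, and $f$ a solution of the Poisson equation for $V_{\varphi,h}$. For small $\lambda\ge0$, uniformly over vertices, initial states, and $\|\theta\|\le1$, we get
$$\log\mathbb E^{\pi_v}\exp\Big(-\lambda\sum_{\tau\le n}\langle\theta,\xi_\tau-v\rangle\Big)\le C+n\big(\Gamma_v(\theta)\lambda^2/2+C\lambda^3\big).\tag{9}$$

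*Upper bound on the probability in* (a). Divide time into blocks of lengths $\ell_k=\lceil\sqrt k\,\rceil$. Let $Z_k$ be the sum of $\xi_\tau-q$ over the blocks before the $k$th, and put
$$\Phi_k=\sqrt{\|Z_k\|^2+k^2},\qquad\theta_k=-Z_k/\Phi_k.$$
Let $y_k=\sum_v\omega_vv$ be the projection of $q+\theta_k$ on $Q$. In block $k$, run the policies $\pi_v$ one after another. Their integer durations sum to $\ell_k$ and differ from $\omega_v\ell_k$ by at most one.

We have $\|Z_{k+1}-Z_k\|^2\le8k$ and $\Phi_k\ge k$. Concavity of the square root gives
$$\Phi_{k+1}\le\Phi_k-\langle\theta_k,Z_{k+1}-Z_k\rangle+5.$$
With $\delta=\|y_k-q\|$, Equation (9) and Lemma 7.2 yield
$$\begin{aligned}\log\mathbb E\big[e^{\lambda(\Phi_{k+1}-\Phi_k)}\mid\text{past}\big]&\le C+\ell_k\Big(-\lambda\delta^2+\frac{\lambda^2}2\big(\sigma^2(q)+C\delta\big)+C\lambda^3\Big)\\&\le C+\ell_k\big(\sigma^2(q)\lambda^2/2+C'\lambda^3\big),\end{aligned}$$
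where the last step maximizes over $\delta$.

By time $t$ there are $O(t^{2/3})$ blocks, each of length $O(t^{1/3})$. Consequently,
$$\log\mathbb Ee^{\lambda t\|\hat q_t-q\|}\le Ct^{2/3}+t\big(\sigma^2(q)\lambda^2/2+C\lambda^3\big).$$
For $b>\sigma^2(q)$, Markov's inequality with $\lambda=\varepsilon/b$ gives a decay rate of at least $\varepsilon^2/(2b)-C\varepsilon^3$. Let $\varepsilon\downarrow0$, and then $b\downarrow\sigma^2(q)$.

*Lower bound on the probability in* (a). We may assume $\sigma^2(q)>0$. Let $(\theta,h)$ attain $\sigma^2(q)$, let $d$ and $V$ be the associated functions, and fix $0<b<\sigma^2(q)$.

If $\langle V,\hat q_t\rangle<b$, then $\|\hat q_t-q\|\ge(\sigma^2(q)-b)/\|V\|$, which exceeds $\varepsilon$ when $\varepsilon$ is small. If $\langle-d,\hat q_t\rangle\ge\varepsilon+\varepsilon^2$, then (4) gives $\langle\theta,q-\hat q_t\rangle\ge\varepsilon$ for large $t$. Either event therefore implies $\|\hat q_t-q\|\ge\varepsilon$. Apply Lemma 7.3 to $-d$, let $\varepsilon\downarrow0$, and then let $b\uparrow\sigma^2(q)$.

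*Upper bound on the probability in* (b). Fix $b>\sigma_*^2$. Consider the compact subset of $\mathcal K\times Q$ on which $\langle V_{\theta,h},y\rangle\ge b$. On it, the continuous function $\langle G,y\rangle$ is strictly positive, by the definition of $\sigma_*^2$. Hence there is a $B$ such that $g(V_{\theta,h}-BG)\le b$ for all $(\theta,h)\in\mathcal K$.

By Lemma 3.1, the functions $V_{\theta,h}-BG$ have uniformly bounded potentials $f$. Lemma 7.1, with $\varphi=\theta-g(\theta)$, now shows that for every policy, every $\|\theta\|\le1$, and small $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda t(\langle\theta,\hat q_t\rangle-g(\theta))}\le C+t\big(b\lambda^2/2+C\lambda^3\big).$$
If $\|\hat q_t-Q\|\ge\varepsilon$, then $\langle\theta,\hat q_t\rangle-g(\theta)\ge\varepsilon-2\varepsilon^2$ for some $\theta$ in a fixed finite $\varepsilon^2$-net of the unit ball. The net does not depend on $t$. A union bound with $\lambda=\varepsilon/b$ gives a decay rate of at least $\varepsilon^2/(2b)-C\varepsilon^3$. Let $\varepsilon\downarrow0$, and then $b\downarrow\sigma_*^2$.

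*Lower bound on the probability in* (b). We may assume $\sigma_*^2>0$. Let a vertex $v$ and a pair $(\theta,h)$ attain $\sigma_*^2$. Fix $0<b<\sigma_*^2$, and use $\pi_v$.

The recurrent class is reached within $S$ steps with positive probability, and these steps change $\hat q_t$ by $O(1/t)$. We may therefore start in that class, where $G=0$. By (4),
$$\|\hat q_t-Q\|\ge\langle d,\hat q_t\rangle-O(1/t).$$
Equation (9), applied to $V/\|V\|$, shows that $\mathbf P(\langle V,\hat q_t\rangle<b)$ decays exponentially at a positive rate that does not depend on $\varepsilon$. For small $\varepsilon$, this event is negligible in Lemma 7.3, which we apply at level $\varepsilon+\varepsilon^2$. The decay rate of $\mathbf P(\|\hat q_t-Q\|\ge\varepsilon)$ is thus at most $\varepsilon^2/(2b)+C\varepsilon^3$. Let $\varepsilon\downarrow0$, and then $b\uparrow\sigma_*^2$. □

## 8. Conclusions and future directions.

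The tracking problem and the converse problem obey the same law in two senses. Over communicating MDPs of a given size and diameter, both have the optimal error (1). For each weakly communicating MDP, the converse exponent equals the smallest tracking exponent.

Three questions remain. First, Theorem 7.1 concerns the limit $\varepsilon\downarrow0$, and we have not found the optimal tracking rate at a fixed $\varepsilon$. Second, the policies of §4 and §7 differ, and we have not shown that one policy can have both guarantees. Third, the numerical constants in §§4–6 have not been optimized.

## Appendix

**Proof of Lemma 3.1.** By linear programming duality, the system $Ph-h\le g(r)-r$ is feasible. Hoffman's theorem [9] states that a feasible system $Mh\le b$ has a solution of norm at most $c_M\|(-b)^+\|_\infty$, where $c_M$ depends only on $M$. Adding a constant to such a solution proves the first assertion.

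Now let the MDP be weakly communicating, let $r$ take values in $[0,1]$, and let $h$ be a potential for $r$. Then $h(s)\ge Ph(s,a)-1$. Optional stopping along a trip to $s'\in\mathcal C$ gives $h(s)\ge h(s')-D$. After a shift, $h$ takes values in $[0,D]$ on $\mathcal C$. This proves the second assertion.

For $s\notin\mathcal C$, redefine $h(s)=D+T(s)$, where $T$ is the maximal expected time to enter $\mathcal C$. Outside $\mathcal C$ we have $PT\le T-1$, so $Ph\le h-1$ there. The inequalities on $\mathcal C$ are unchanged because $\mathcal C$ is closed. This gives a potential with values in $[0,D+D_0]$. □

**Proof of Lemma 4.2.** (a) The coordinates of $Y$ are independent. Let $\eta$ have law proportional to $e^{-\alpha|y|}$ on $\mathbb Z$. Then $\mathbb E\eta^2=1/(2\sinh^2(\alpha/2))\le2/\alpha^2$. By Jensen's inequality,
$$\mathbb Ee^{\beta Y_i^2}=\frac1{\mathbb Ee^{-\beta\eta^2}}\le e^{2\beta/\alpha^2}=e^{2/\sqrt m}.$$
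Multiply over the $m$ coordinates.

(b) Let $m_j$ be the supremum of $\mathbb E\ell^j$ over initial states. The inequality $\ell^j\le j\sum_{i=0}^{\ell-1}(\ell-i)^{j-1}$ and the Markov property give $m_j\le jDm_{j-1}$. Thus $m_j\le j!D^j$, and $\mathbb Ee^{\ell/(2D)}\le\sum_{j\ge0}2^{-j}=2$. □

**Proof of Lemma 5.1.** Consider projected gradient ascent on a closed convex set, started at $0$, with step size $\eta$ and linear gains $\langle a_j,\cdot\rangle$. For every point $y$ of the set, its iterates $y_j$ satisfy
$$\sum_j\langle a_j,y-y_j\rangle\le\frac{\|y\|^2}{2\eta}+\frac\eta2\sum_j\|a_j\|^2,\qquad\|y_{j+1}-y_j\|\le\eta\|a_j\|.\tag{10}$$
The first inequality follows by summing $\|y_{j+1}-y\|^2\le\|y_j+\eta a_j-y\|^2$; see Zinkevich [20].

Choose $r^*$ with $\|r^*\|\le1$ and $\|\hat x_t-X\|=\langle r^*,\hat x_t\rangle-g(r^*)$. Let $h^*$ be a potential for it with values in $[0,2H]$. Then $(r^*,g(r^*),h^*)\in\mathcal D$. We give two constructions that bound
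$$\mathcal R=t\|\hat x_t-X\|-\sum_\tau w_\tau+\sum_\tau\|h_\tau-h_{\tau-1}\|_\infty.$$

First, equip $\mathcal D$ with the squared norm $\|r\|^2+\nu^2+\|h\|^2/(4H^2S)$, which is at most 3 on $\mathcal D$. Run gradient ascent with the gains $r(s_\tau,a_\tau)-\nu$. Their gradients have norm $\sqrt2$, so $\|h_\tau-h_{\tau-1}\|_\infty\le2\sqrt2\,\eta H\sqrt S$. By (10),
$$\mathcal R\le\frac3{2\eta}+\eta t+2\sqrt2\,\eta tH\sqrt S\le\frac3{2\eta}+4\eta tH\sqrt S.$$
The best choice of $\eta$ gives $\mathcal R\le5(Ht\sqrt S)^{1/2}$.

Second, keep the triple constant on blocks of length $\ell=\lceil H^{2/3}t^{1/3}\rceil$. Run gradient ascent on the projection of $\mathcal D$ to the coordinates $(r,\nu)$, using the total gain of each block. Complete each iterate by any admissible $h$, with $h=0$ in the first block. The squared gradient norms sum to at most $2\ell t$, and $h$ changes at most $t/\ell$ times. With $\eta=(\ell t)^{-1/2}$,
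$$\mathcal R\le2\sqrt{\ell t}+\frac{2Ht}\ell\le5H^{1/3}t^{2/3}=5\big(Ht(t/H)^{1/3}\big)^{1/2}.$$

Using the construction with the smaller bound gives (6). □

**Proof of Lemma 6.1.** Hölder's inequality gives $\mathbb E|\eta_j|\ge v^{3/2}/(\mathbb E\eta_j^4)^{1/2}\ge\sqrt v/2$. The sum thus has mean at least $N\sqrt v/4$ and variance at most $Nv/2$. By Chebyshev's inequality, it falls below $N\sqrt v/8$ with probability at most $32/N$. □

**Proof of Lemma 7.1.** Let $d$ be the centered increment associated with $(\varphi,h)$, so that $\varphi=d-G+h(s)-h(s')$. Put
$$\psi=\lambda d+\frac{\lambda^2}2\big(f(s')-f(s)-BG-b\big).$$
Taylor expansion gives
$$\mathbb E[e^\psi\mid s,a]\le1+\frac{\lambda^2}2\big(V_{\varphi,h}+Pf-f-BG-b\big)+C\lambda^3\le e^{C\lambda^3}.$$
Since $\lambda G\ge\lambda^2BG/2$, telescoping along a trajectory gives $\lambda\sum\varphi\le\sum\psi+nb\lambda^2/2+C$. The claim follows by successive conditioning. □

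**Proof of Lemma 7.2.** The vector $\theta'=q+\theta-y$ belongs to $\mathcal N(y)$, and $\|\theta'\|\le\|\theta\|\le1$. Therefore
$$\langle\theta,y-q\rangle=\langle\theta',y-q\rangle+\|y-q\|^2\ge\|y-q\|^2.$$

Because $Q$ is a polytope, there is a $\delta_0>0$ such that $\mathcal N(y)\subseteq\mathcal N(q)$ whenever $\|y-q\|<\delta_0$. For such $y$, choose $h$ with $(\theta',h)\in\mathcal K$. Lemma 3.2 gives
$$\sum_v\omega_v\Gamma_v(\theta')=\langle V_{\theta',h},y\rangle\le\sigma^2(q)+C\|y-q\|.$$
The finitely many forms $\Gamma_v$ are Lipschitz on the unit ball, and $\|\theta-\theta'\|=\|y-q\|$. This proves the second inequality when $\|y-q\|<\delta_0$. Otherwise it holds for large enough $C$, because the forms are bounded on the unit ball. □

**Proof of Lemma 7.3.** Take $\lambda>\varepsilon/b$ with $\lambda\|d\|_\infty\le1/2$. Write $d_\tau$ and $V_\tau$ for the values at step $\tau$, and let $I_\tau$ be the indicator of $\sum_{j<\tau}V_j<bt$. Keeping the policy fixed, define $\mathbf P'$ by using, at step $\tau$, the transition probabilities
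$$P(s'\mid s,a)\big(1+\lambda I_\tau d(s,a,s')\big).$$

Under $\mathbf P'$, the sum $\sum_\tau(d_\tau-\lambda I_\tau V_\tau)$ is a martingale with bounded increments. If $\langle V,\hat q_t\rangle\ge b$, then $\sum_{\tau\le t}I_\tau V_\tau\ge bt$. Since $\lambda b>\varepsilon$, Chebyshev's inequality shows that the event in the lemma has $\mathbf P'$-probability $1-O(1/t)$, uniformly over policies.

On every trajectory, $\sum_{\tau\le t}I_\tau V_\tau\le bt+\|V\|_\infty$. For $|x|\le1/2$ we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mathbf P'\|\mathbf P)\le\big(bt+\|V\|_\infty\big)\big(\lambda^2/2+\lambda^3\|d\|_\infty\big).$$
Apply (7), let $t\to\infty$, and then let $\lambda\downarrow\varepsilon/b$. □
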